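# Replica Placement on Directed Graphs of Bounded Tree-width: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Chakaravarthy, Gupta, Gupta and Sabharwal gave a constant factor approximation for replica placement, with a uniform capacity, on DAGs formed by linking components of degree at most $d$ and tree-width at most $t$ into a tree. Their LP rounding loses a factor of $136(d+\max\{t,1\}+4)$. We give a short, self-contained proof of this theorem with the factor improved to $\max\{t,1\}+5$. More generally, we obtain the factor $t+5$ on every directed graph with non-negative edge lengths whose underlying undirected graph has tree-width at most $t$. The rounding runs in polynomial time if $t$ is fixed or a tree-decomposition of width at most $t$ is given.

**Keywords and phrases** Approximation Algorithms, LP Rounding, Tree-width

## 1 Introduction

Replica placement asks how few copies of a database suffice to serve the clients of a network, when a copy can handle only a limited load and each client needs a copy nearby. On general networks the problem contains set cover, and so constant factor algorithms have been sought for networks that resemble trees. The known rounding algorithms for such networks have many stages. This paper shows that a separator, a greedy scan and two extreme point counts are enough.

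**Replica Placement Problem.** We are given a directed graph $G=(V,E)$ with non-negative edge lengths, a positive integer *capacity* $W$, and a set $A\subseteq V$ of *clients*, none of which has an in-edge. A client $a$ has an integer *request* $0\le r(a)\le W$ and a distance limit $d_{\max}(a)\ge 0$. Write $\mathrm{dist}(u,v)$ for the length of a shortest directed path from $u$ to $v$. Client $a$ is *attachable* to a node $u$ if $u$ is reachable from $a$ and $\mathrm{dist}(a,u)\le d_{\max}(a)$. In particular, $a$ is attachable to itself.

A solution opens replicas on a set of nodes and sends each client, unsplit, to a replica to which it is attachable. The requests sent to one replica may total at most $W$. The number of replicas is to be minimized. The setting of [2] is the case where $G$ is acyclic and every node without in-edges is a client.

**Prior Work.** For trees, Benoit et al. [4] obtained a ratio that grows with the maximum degree, and Arora et al. [3] obtained a constant ratio. Arora et al. [2] then treated rooted DAGs of degree at most $d$ and tree-width at most $t$ (BDBT-DAGs), with ratio $2(d+t+2)$. Their main theorem [2, Theorem 18] concerns trees of such DAGs (TBDBT-DAGs): every LP solution can be rounded at a loss of $136(d+\max\{t,1\}+4)$. The proof passes through stable, pseudo-stable and hierarchical solutions. Its last step, whose proof is omitted there, relies on a reduction from [3] and on the capacitated vertex cover algorithm of Saha and Khuller [9].

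The closest later work we know of is by Aggarwal et al. [1], on undirected graphs with unit edge lengths. They round an LP solution of cost $c$ to a solution of cost at most $448(t+1)c+24(t+1)+16$. After a de-capacitation phase, they group the partially open nodes into clusters. They must ensure that the clusters are few and that each shares clients with at most $t+1$ fully open nodes. They then round each cluster by choosing a "consort" for each of those nodes.

**Our Results.** We prove the following bounds for the LP of [2].

- On a directed graph of tree-width at most $t$, every LP solution can be rounded to an integral solution at most $t+5$ times as costly (Theorem 9).
- On a TBDBT-DAG whose components have tree-width at most $t$, the factor is $\max\{t,1\}+5$, whatever the degrees (Theorem 10). This implies the main theorem of [2], and for trees it replaces the factor 680 by 6.

In both cases the time is polynomial when $t$ is fixed or tree-decompositions of width at most $t$ are supplied. The only outside results used are textbook facts on linear programs and, to compute a decomposition, Bodlaender's algorithm [5].

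**Discussion.** We delete a small separator so that each remaining component is open to a total extent below one. We then open a few nodes so that each client uses, apart from these nodes, only its own component. A second LP rescales the remaining nodes. An optimal extreme point of that LP has few positive coordinates, and we open them all.

Most of the ingredients have earlier sources.

- The pulling procedure, and the charging of fully loaded nodes to the total request, are taken from [2].
- Cutting a tree-decomposition into light clusters and confining each client to one cluster is the idea of [1]. Our scan adapts the "helper" nodes of [1] to directed edges of arbitrary length. The separator lemma is a standard argument (cf. [8]).
- Scaling the assignments of a node in proportion, and then taking an extreme point of a second LP, is due to Cheung, Goemans and Wong [6] for capacitated vertex cover; see also Wong [11].
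- The final step is the counting argument of Lenstra, Shmoys and Tardos [7].

Our contribution is to join the clusters to the second LP through one constraint per cluster. These constraints keep the rescaled assignment valid, and the objective value pays for those that are tight. Consequently we need no bound on the number of clusters or on how they interact with the open nodes. We also need no de-capacitation phase, no consorts and no reduction to vertex cover.

## 2 Preliminaries

**LP Formulation.** The LP of [2] has a variable $y(u)\ge0$ for each node $u$, and a variable $x(a,u)\ge0$ for each client $a$ and each node $u$ to which $a$ is attachable. We put $x(a,u)=0$ for all other pairs. For $X\subseteq V$, let $y(X)=\sum_{u\in X}y(u)$ and $x(a,X)=\sum_{u\in X}x(a,u)$. Let $\mathrm{load}_x(u)=\sum_{a\in A}r(a)x(a,u)$. The LP minimizes $y(V)$ subject to

$$\mathrm{load}_x(u)\le W\,y(u)\qquad(u\in V),\tag{1}$$

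$$x(a,u)\le y(u)\qquad(a\in A,\ u\in V),\tag{2}$$

$$x(a,V)=1\qquad(a\in A),\tag{3}$$

$$y(u)\le1\qquad(u\in V).\tag{4}$$

The cost of a solution $\sigma=(x,y)$ is $\mathrm{cost}(\sigma)=y(V)$. The solution is *integrally open* if $y$ is $0/1$-valued, and *integral* if $x$ is $0/1$-valued as well. Integral solutions are exactly the solutions of the replica placement problem.

▶ **Definition 1** (Assignments). An *assignment* is a non-negative vector $x$, supported on attachable pairs, that satisfies (3) and puts load at most $W$ on every node. Node $u$ *services* $a$ if $x(a,u)>0$, and is *fully loaded* if $\mathrm{load}_x(u)=W$. ◀

An assignment in which at most $k$ nodes service clients gives an integrally open solution of cost at most $k$: set $y=1$ on those nodes and $y=0$ elsewhere. Throughout, let

$$L=\frac1W\sum_{a\in A}r(a).$$

▶ **Observation 2.** *An assignment has at most $L$ fully loaded nodes, and every LP solution has cost at least $L$.*

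**Proof.** By (3), the loads add up to $WL$. This gives the first claim. Summing (1) over all nodes gives the second. ◀

**Extreme Points.** An extreme point of a polytope in $\mathbb R^N$ satisfies $N$ linearly independent constraints with equality, and an optimal extreme point of a non-empty polytope can be computed in polynomial time [10]. We use the first fact in the following form.

▶ **Property 3.** *If the constraints of a polytope include non-negativity of every variable, then the number of positive coordinates of an extreme point is at most the number of other constraints that are tight at it.*

**Graphs of Interest.** Degree, tree-width, connectivity and components always refer to the underlying undirected graph.

▶ **Definition 4** (Tree-decomposition). A *tree-decomposition* of $G$ is a tree $T$ with a *piece* $V_i\subseteq V$ for each vertex $i$ of $T$. The two ends of every edge must lie in a common piece, and the pieces containing any given node must form a non-empty subtree of $T$. The *width* is $\max_i|V_i|-1$. The *tree-width* of $G$ is the least possible width. ◀

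A *BDBT-DAG* with parameters $d,t$ is a rooted DAG of degree at most $d$ and tree-width at most $t$. A *TBDBT-DAG* is built from disjoint BDBT-DAGs $D_1,\dots,D_h$ and a tree $\mathcal T$ on $\{1,\dots,h\}$. For each edge $(i,j)$ of $\mathcal T$, one *linking edge* is added from the root of $D_i$ to a node of $D_j$.

## 3 Algorithm for Bounded Tree-width Graphs via Localized Solutions

We transform an LP solution first into a localized solution, then into an integrally open solution, and finally into an integral one. Localized solutions are a weakening of the clustered solutions of [1].

▶ **Definition 5** (Localized solution). An LP solution $(x,y)$ is *localized* with respect to a set $S\subseteq V$ and a family of disjoint subsets of $V\setminus S$, called *clusters*, if:

1. $y(v)=1$ for all $v\in S$.
2. Every cluster $C$ has $y(C)<1$, and $y(u)>0$ for all $u\in C$.
3. For every client, the nodes outside $S$ that service it, if there are any, belong to a single cluster. ◀

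**Pulling Procedure.** Let $x$ be an assignment and let $v\in S\subseteq V$. To *pull onto $v$*, go through the pairs $(a,u)$ with $a$ attachable to $v$ and $u\notin S$. For each pair, move as much of $x(a,u)$ to $x(a,v)$ as the capacity of $v$ permits. The result is again an assignment. If $v$ is not fully loaded at the end, then all these values $x(a,u)$ have become zero.

### 3.1 Constructing Localized Solutions

The following lemma is the only place where the rounding uses tree-width.

▶ **Lemma 6.** *Given a tree-decomposition of $G$ of width at most $t$ and weights $y:V\to\mathbb R_{\ge0}$, we can find $Z\subseteq V$ with $|Z|\le(t+1)\,y(V)$ such that every component $K$ of $G-Z$ has $y(K)<1$.*

**Proof.** We use induction on $|V|$. If $y(V)<1$, take $Z=\emptyset$. Otherwise root $T$, and let $B_i$ be the union of the pieces in the subtree rooted at $i$. Choose a deepest $i$ with $y(B_i)\ge1$. Apply the induction hypothesis to $G-B_i$, with $B_i$ removed from every piece, to obtain a set $Z'$. Put $Z=V_i\cup Z'$. Then

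$$|Z|\le(t+1)\bigl(1+y(V\setminus B_i)\bigr)\le(t+1)\,y(V).$$

Let $K$ be a component of $G-Z$. Since $K$ is connected, the pieces that meet it form a subtree of $T$, and this subtree avoids $i$. Hence either $K\subseteq B_j$ for a child $j$ of $i$, or $K$ is disjoint from $B_i$. In the first case, $y(K)<1$ by the choice of $i$. In the second, $K$ is a connected subset of $G-B_i-Z'$, so $y(K)<1$ by the choice of $Z'$. ◀

▶ **Lemma 7.** *Let $(x_{in},y_{in})$ be an LP solution, and let $Z\subseteq V$ be such that $y_{in}(K)<1$ for every component $K$ of $G-Z$. Then we can construct a localized solution $(x,y)$ with $|S|\le|Z|+L$ and $y=y_{in}$ outside $S$.*

**Proof.** Start with $(x,y)=(x_{in},y_{in})$ and $S=\emptyset$. For each $z\in Z$ in turn, perform the following scan.

> Go through the nodes $v$ reachable from $z$ in non-decreasing order of $\mathrm{dist}(z,v)$, skipping those already in $S$. Add $v$ to $S$, set $y(v)=1$, and pull onto $v$. If $v$ is now fully loaded, continue; otherwise end the scan.

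The values $x(a,u)$ with $u\notin S$ never increase, so $(x,y)$ remains an LP solution. The load of a node of $S$ does not change after its own pull. Each scan adds at most one node that is not fully loaded, so $|S|\le|Z|+L$ by Observation 2.

Suppose that, at the end, a node $u\notin S$ services a client $a$. We claim that a shortest path from $a$ to $u$ contains no node of $Z$. Assume that it contains $z\in Z$. The node $u$ is reachable from $z$ but was never added to $S$. So the scan from $z$ ended before reaching $u$, at a node $v$ that is not fully loaded and has $\mathrm{dist}(z,v)\le\mathrm{dist}(z,u)$. Therefore

$$\mathrm{dist}(a,v)\le\mathrm{dist}(a,z)+\mathrm{dist}(z,u)=\mathrm{dist}(a,u)\le d_{\max}(a).$$

Thus $a$ is attachable to $v$, and the pull onto $v$ reduced $x(a,u)$ to zero. This contradiction proves the claim.

It follows that every node outside $S$ that services $a$ lies in the component of $G-Z$ containing $a$. Take as clusters the non-empty sets $\{u\in K\setminus S: y(u)>0\}$, where $K$ ranges over the components of $G-Z$. By (2), a node that services a client has $y(u)>0$. Hence all three conditions of Definition 5 hold. ◀

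### 3.2 Localized to Integrally Open Solutions

▶ **Lemma 8.** *A localized solution $(x,y)$ can be converted into an integrally open solution of cost at most $|S|+y(V\setminus S)+L$.*

**Proof.** Let $U$ be the union of the clusters. A client $a$ is serviced outside $S$ by at most one cluster, so (2) and Definition 5 give $x(a,U)<1$. Hence $x(a,S)=1-x(a,U)>0$.

For $\lambda\in\mathbb R^U$, we rescale each node $u\in U$ from $y(u)$ to $\lambda(u)$. We send the rest of each client to $S$, in the existing proportions:

$$x_\lambda(a,u)=\lambda(u)\,\frac{x(a,u)}{y(u)}\quad(u\in U),\qquad\quad x_\lambda(a,v)=\bigl(1-x_\lambda(a,U)\bigr)\,\frac{x(a,v)}{x(a,S)}\quad(v\in S).$$

All other entries of $x_\lambda$ are zero. The vector $x_\lambda$ is an affine function of $\lambda$, so the following constraints define a polytope $P$:

$$\lambda\ge0,\qquad\lambda(C)\le1\ \text{ for each cluster }C,\qquad\mathrm{load}_{x_\lambda}(v)\le W\ \text{ for each }v\in S.$$

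The restriction of $y$ to $U$ lies in $P$, because for this choice $x_\lambda=x$.

We check that $x_\lambda$ is an assignment for every $\lambda\in P$.

- It satisfies (3) by construction, and it vanishes wherever $x$ does.
- If the cluster $C$ services $a$, then $x_\lambda(a,U)\le\lambda(C)\le1$ by (2). If no cluster services $a$, then $x_\lambda(a,U)=0$. So $x_\lambda$ is non-negative.
- For $u\in U$, constraint (1) gives $\mathrm{load}_{x_\lambda}(u)=\lambda(u)\,\mathrm{load}_x(u)/y(u)\le\lambda(u)W\le W$. The loads on $S$ are at most $W$ by the definition of $P$.

Now let $\lambda$ be an extreme point of $P$ that minimizes $\lambda(U)$. The clusters are disjoint, so at most $\lambda(U)\le y(U)$ cluster constraints are tight. By Observation 2, at most $L$ load constraints are tight. Property 3 shows that $\lambda$ has at most $y(U)+L$ positive coordinates. Under $x_\lambda$, only these nodes and the nodes of $S$ service clients. Opening them gives the required solution. ◀

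### 3.3 The Approximation Algorithm

It remains to remove split requests and add up the costs.

▶ **Theorem 9.** *Let $G$ be a directed graph of tree-width at most $t$ with non-negative edge lengths. Every LP solution $\sigma_{in}$ can be converted into an integral solution $\sigma_{out}$ with*

$$\mathrm{cost}(\sigma_{out})\le(t+5)\cdot\mathrm{cost}(\sigma_{in}).$$

*The conversion takes polynomial time if $t$ is fixed or a tree-decomposition of width at most $t$ is given.*

**Proof.** Let $c=\mathrm{cost}(\sigma_{in})$. Lemma 6, applied to the weights $y_{in}$, gives a set $Z$ with $|Z|\le(t+1)c$. Lemmas 7 and 8 then give an integrally open solution whose set $O$ of open nodes satisfies

$$|O|\le(|Z|+L)+c+L\le(t+2)c+2L.$$

The assignments supported on $O$ form a non-empty polytope. It is defined by non-negativity, the $|A|$ equations (3) and the load constraints. Take an extreme point of it. By Observation 2 and Property 3, this point has at most $|A|+L$ positive coordinates. Every client accounts for at least one of them, so at most $L$ clients are serviced by more than one node.

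Open a replica on each such client $a$ and move its whole request there. No other client is attachable to $a$, since $a$ has no in-edge, so the load of $a$ becomes $r(a)\le W$. No other load increases. The resulting solution is integral. As $L\le c$, its cost is at most

$$|O|+L\le(t+2)c+3L\le(t+5)c.$$

For fixed $t$, a tree-decomposition of width at most $t$ can be computed in linear time [5]. Given the decomposition, we perform at most $|V|$ recursive steps in Lemma 6 and at most $|V|$ pulls in Lemma 7, and we compute two extreme points. The numbers keep polynomial size: if $Q$ is a common denominator of the entries of $x_{in}$, then every product $r(a)x(a,u)$ remains a multiple of $1/Q$ during the pulls. ◀

## 4 Replica Placement Problem on TBDBT-DAGs

Theorem 9 makes no assumption on degrees, so TBDBT-DAGs need no separate algorithm.

▶ **Theorem 10.** *Consider a TBDBT-DAG whose components have degree at most $d$ and tree-width at most $t$. Every LP solution $\sigma_{in}$ can be converted into an integral solution $\sigma_{out}$ with*

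$$\mathrm{cost}(\sigma_{out})\le(\max\{t,1\}+5)\cdot\mathrm{cost}(\sigma_{in})\le136\,(d+\max\{t,1\}+4)\cdot\mathrm{cost}(\sigma_{in}).$$

*The conversion takes polynomial time if $t$ is fixed or tree-decompositions of the components of width at most $t$ are given.*

**Proof.** Take a tree-decomposition of width at most $t$ for each $D_i$. For each linking edge $(u,v)$, add a piece $\{u,v\}$. Join it to a piece containing $u$ in the decomposition of $u$'s component, and to a piece containing $v$ in that of $v$'s component. Because $\mathcal T$ is a tree, the result is a tree-decomposition of the whole graph, of width at most $\max\{t,1\}$. Now apply Theorem 9. ◀

Starting from an optimal LP solution, we obtain a $(\max\{t,1\}+5)$-approximation on TBDBT-DAGs and a 6-approximation on trees.

Theorem 9 also implies the bound $2(d+t+2)$ of [2] for BDBT-DAGs. Indeed, $t+5\le2(d+t+2)$ when $d\ge1$, and when $d=0$ every client must serve itself.

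Finally, it covers the undirected problem of [1]. Replace each edge by two opposite edges of unit length, and make each client a new node with a zero-length edge to its point of attachment. The tree-width is then at most $\max\{t,1\}$, so the ratio is again $\max\{t,1\}+5$.
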